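# Exactness of Convex Relaxations for Polynomial Optimization Problems with Underlying Phase Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies optimization problems whose objective and constraint functions depend arbitrarily on the powers $|x_i|^D$ and are nondecreasing in the real parts of prescribed monomials of degree at most $D$. Each variable may be real or complex, and the monomials may carry additional unit-modulus variables. For quadratic monomials, Sojoudi and Lavaei gave sufficient conditions under which conic relaxations are exact for all such functions. Here, a necessary and sufficient condition is derived, in every degree, for the existence of a convex relaxation with this property. It asks for one choice of phases whose sum along each circuit of the exponent matrix has the smallest possible absolute value and does not exceed a critical angle. Without unit-modulus variables, this angle is at least $\arccos(1-2/D)$, and it is at least $\arccos(1-4/D)$ if $D$ is even and all variables are complex. Both bounds are attained. For quadratic problems with any mixture of real and complex variables, and for problems having only unit-modulus variables, the critical angles are computed and the condition characterizes the exactness of a semidefinite relaxation. Given phases that satisfy the condition, bounded problems with convex Lipschitz functions can be solved to any accuracy in polynomial time. In contrast, disjoint copies of any structure violating it produce NP-hard problems with affine constraint functions.

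**Key words.** polynomial optimization, complex optimization, convex relaxation, semidefinite programming, hidden convexity

**AMS subject classifications.** 90C22, 90C23, 90C25, 90C26, 90C60

## 1. Introduction

Polynomial optimization is NP-hard, already for quadratically constrained quadratic programs (QCQPs). A standard remedy is to treat monomials as new variables and to replace the set of their possible values by a convex set, as in semidefinite programming (SDP) and second-order cone programming (SOCP) relaxations. It is then important to know which features of a problem make this replacement lossless.

The signs and phases of the coefficients are one such feature. The papers [2, 3] establish exactness for real QCQPs with nonpositive off-diagonal coefficients, and [4] treats complex QCQPs over trees. Sojoudi and Lavaei [1] unify and extend these results through a graph whose edges carry sets of weights. Their conditions involve only this weighted graph, so they hold regardless of the number of constraints and of their particular form.

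The conditions of [1] are only sufficient. They concern quadratic terms, and they require the variables to be all real or all complex. The objective of this paper is to remove these three restrictions together. Monomials of higher degree cannot simply be reduced to quadratic ones, because the equations defining the auxiliary variables generally destroy the sign conditions. In fact, a new effect appears: the tolerable mismatch of phases decreases with the degree. For complex variables, its worst-case value turns out to be $\pi$ in degree 2, $\pi/2$ in degree 4 and $\pi/3$ in degree 8.

Section 2 formulates the problem, reviews earlier work and summarizes the results.

## 2. Problem Statement and Contributions

### 2.1. Notations

**Notation 1.** The imaginary unit is $\mathrm i$, and $\bar x$ is the conjugate of $x$. For a multi-index $\alpha$, write $x^\alpha=\prod_i x_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector.

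**Definition 1.** Let $A$ be an integer matrix with rows indexed by $E$. A *circuit* is a nonzero vector $u\in\mathbb Z^E$ with coprime entries such that $A^Tu=0$ and the support of $u$ is minimal among nonzero solutions of this equation.

If $A$ is the edge–vertex incidence matrix of a directed multigraph, its circuits are the signed indicator vectors of the cycles.

### 2.2. Problem Statement

Fix an integer $D\ge2$. Consider variables $x_1,\dots,x_n$, each declared real or complex, and complex variables $\omega_1,\dots,\omega_l$ of modulus one. A *pattern* consists of these data and a finite family of *terms*

$$p_e(x,\omega)=c_e\,x^{\alpha_e}\bar x^{\beta_e}\omega^{b_e},\qquad e\in E,$$

where $c_e\in\mathbb C\setminus\{0\}$, $|\alpha_e|+|\beta_e|\le D$ and $b_e\in\mathbb Z^l$. A monomial may occur with several coefficients. Put $y_i=|x_i|^D$ and $z_e=\operatorname{Re}p_e(x,\omega)$. The problem of interest is

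$$\min_{x,\omega}\ f_0(y,z)\qquad\text{s.t.}\quad f_j(y,z)\le0,\quad j=1,\dots,m,\tag{2.1}$$

where every $f_j$ is nondecreasing in each entry of $z$. The problem of [1] corresponds to $D=2$, $l=0$ and terms $c\,x_i\bar x_j$.

**Definition 2.** A *convex relaxation* of a pattern is a convex set $\mathcal S$ containing all points $(y,z)$ generated by some $(x,\omega)$. It is *exact* if, for all $m$ and all admissible $f_0,\dots,f_m$, minimizing over $(y,z)\in\mathcal S$ gives the optimal value of (2.1). An infeasible problem has value $+\infty$.

Exactness is thus a property of the pattern, as in [1]. A relaxation that is not exact may still be tight on individual instances.

**Magnitudes.** Let $\gamma_{ei}=(\alpha_{ei}+\beta_{ei})/D$ for $i\ge1$. Introduce a node $0$ representing the constant 1, with $\gamma_{e0}=1-\sum_{i\ge1}\gamma_{ei}$. Then $|p_e|$ equals

$$r_e(y)=|c_e|\prod_{i=1}^n y_i^{\gamma_{ei}},$$

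which is continuous and concave on $y\ge0$.

**Phases.** Let $A$ be the integer matrix whose row $e$ lists the numbers $\alpha_{ei}-\beta_{ei}$ for the complex variables $x_i$, followed by $b_e$. A *phase vector* is a vector $\theta\in\mathbb R^E$ such that, at some point with all $|x_i|=1$,

$$p_e(x,\omega)=-|c_e|e^{\mathrm i\theta_e},\qquad\forall e\in E.$$

Denote the set of phase vectors by $\Gamma$. It is the union of the sets $\theta^\sigma+\operatorname{range}A+2\pi\mathbb Z^E$ over the sign choices $\sigma$ for the real variables, where the vectors $\theta^\sigma$ are congruent modulo $\pi\mathbb Z^E$.

**Definition 3.** The *frustration* of a circuit $u$ is $\Theta_u=\min_{\theta\in\Gamma}|u^T\theta|$.

The values $u^T\theta$ are congruent modulo $\pi$, and modulo $2\pi$ if there are no real variables. Since the entries of $u$ are coprime, the set of these values is invariant under shifts by $2\pi$. Hence the minimum exists and $\Theta_u\le\pi$.

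**Definition 4.** For $s\in\mathbb R^n$, put $s_0=0$ and

$$M_e(s)=\sum_{i=0}^n\gamma_{ei}s_i,\qquad V_e(s)=\sum_{i=0}^n\gamma_{ei}\big(s_i-M_e(s)\big)^2.$$

For vectors $\rho,t$ indexed by the support of a circuit $u$, define

$$Q_u(\rho,s,t)=\sum_e|u_e|\Big[\big(V_e(s)+t_e^2\big)\cot\rho_e+2M_e(s)t_e\Big].$$

The *critical angle* $\kappa_u$ is the largest $\kappa\in[0,\pi]$ such that $Q_u(\rho,s,t)\ge0$ whenever

$$\rho>0,\qquad\sum_e|u_e|\rho_e<\kappa,\qquad\sum_e|u_e|t_e=0.$$

The critical angle does not depend on the coefficients. Section 5 evaluates or bounds it explicitly.

On the convex set $\mathcal B=\{(y,z):y\ge0,\ z\ge-r(y)\}$, define

$$\rho_e(y,z)=\max\{\rho\in[0,\pi]:-r_e(y)\cos\rho\le z_e\},\qquad \Phi_u(y,z)=\sum_e|u_e|\rho_e(y,z).$$

**Circuit relaxation:** This is the set of all $(y,z)\in\mathcal B$ satisfying

$$\Phi_u(y,z)\ge\min\{\Theta_u,\kappa_u\}\qquad\text{for every circuit }u.\tag{2.2}$$

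Section 3 shows that it is a convex relaxation of every pattern.

### 2.3. Related Work

The closest results are the following.

- For real quadratic terms, [1, Theorem 2] proves exactness of the SOCP and SDP relaxations if every weight set is sign definite and every cycle has an even number of positive weight sets.
- For complex quadratic terms, [1, Theorem 11] proves exactness of the SDP relaxation for acyclic combinations of four types of graphs. These are trees with sign definite weight sets, two kinds of graphs with edge-disjoint cycles, and graphs with real or imaginary weights obeying a sign rule on cycles.
- For real polynomials with essentially nonpositive coefficients, exact SDP and SOCP relaxations are obtained in [8] and [9]. Related results for certificates based on the arithmetic–geometric mean inequality appear in [10, 11].

Essentially nonpositive coefficients correspond here to $0\in\Gamma$, where every frustration vanishes. The circuits of [10, 11] are affine dependencies of exponents and govern magnitudes, whereas those of Definition 1 govern phases. Later work on real QCQPs certifies exactness from the numerical data [5, 6] or assembles it from exact subproblems [7]. These results address individual instances and are complementary to Definition 2.

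Several tools used below are classical. Inequalities between sums of arccosines come from positive semidefinite completion on cycles [12]. The second-derivative argument in Lemma 2 is of the kind used for quasiconcave functions [13], and Lemmas 4 and 5 are weighted relatives of the discrete Wirtinger inequalities [14]. For graphs with real weights, requiring all cycle sums to lie in $[-\pi,\pi]$ is closely related to the orientations studied by Gerards [15].

### 2.4. Contributions

Section 3 proves the main result: a pattern has an exact convex relaxation if and only if

$$\exists\,\theta\in\Gamma:\qquad |u^T\theta|\le\min\{\Theta_u,\kappa_u\}\quad\text{for every circuit }u.\tag{2.3}$$

In that case, the circuit relaxation is exact.

Section 4 treats real variables and shows that the conditions of [1, Theorem 2] are also necessary. Section 5 provides:

- sharp lower bounds on $\kappa_u$ in every degree, when $l=0$;
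- an explicit criterion for SDP exactness when $D=2$ and $l=0$, with mixed real and complex variables;
- an explicit criterion for SDP exactness when $n=0$, with arbitrary exponents.

Section 6 relates (2.3) to computational complexity, and Section 7 gives four examples.

## 3. Necessary and Sufficient Conditions for Exactness

Let $\mathcal U$ be the set obtained from the attainable points $(y,z)$ by allowing $z$ to increase:

$$\mathcal U=\{(y,z):y\ge0,\ \exists\,\delta\in\Gamma\ \text{ with } z_e\ge-r_e(y)\cos\delta_e\ \ \forall e\}.\tag{3.1}$$

One may restrict $\delta$ to the compact set $\Gamma\cap[-\pi,\pi]^E$, so $\mathcal U$ is closed.

*A convex relaxation $\mathcal S$ is exact if and only if $\mathcal S\subseteq\mathcal U$.* Sufficiency follows from the monotonicity of the $f_j$. Conversely, if $(y^\circ,z^\circ)\in\mathcal S\setminus\mathcal U$, then the affine constraints $y=y^\circ$, $z\le z^\circ$ are feasible for the relaxation but not for (2.1).

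**Lemma 1.** *Let $\theta\in\mathbb R^E$ and $\rho\ge0$. The system*

$$-\rho\le\theta+A\varphi\le\rho\tag{3.2}$$

*has a solution $\varphi$ if and only if $|u^T\theta|\le\sum_e|u_e|\rho_e$ for every circuit $u$.*

*Proof:* By Farkas' lemma, solvability is equivalent to this inequality for all $u\in\ker A^T$. Every such $u$ is a nonnegative combination of circuits whose nonzero entries have the same signs as those of $u$ [16]. The right side is additive over this combination, and the left side is subadditive. ■

For $\Theta\in[0,\pi]$, let $\mathcal R_u(\Theta)=\{(y,z)\in\mathcal B:\Phi_u(y,z)\ge\Theta\}$.

**Lemma 2.** *The set $\mathcal R_u(\Theta)$ is convex if and only if $\Theta\le\kappa_u$.*

*Proof:* The function $\Phi_u$ is continuous on the open convex set $\mathcal O=\{y>0,\ z>-r(y)\}$. Consider a point of $\mathcal O$ where $\rho_e\in(0,\pi)$ for all $e$ in the support of $u$. Take a line through it with $y_i(\lambda)=y_i(1+\lambda s_i)$, and put $t_e=\rho_e'(0)$. Every pair $(s,t)$ arises from some line. At $\lambda=0$,

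$$r_e'=M_e(s)\,r_e,\qquad r_e''=-V_e(s)\,r_e.$$

Differentiating the affine function $z_e=-r_e\cos\rho_e$ twice gives $\rho_e''=-(V_e+t_e^2)\cot\rho_e-2M_et_e$. Therefore,

$$\Phi_u'=\sum_e|u_e|t_e,\qquad\Phi_u''=-Q_u(\rho,s,t).\tag{3.3}$$

Note that $Q_u$ is nonincreasing in $\rho_e$, and strictly decreasing unless $V_e(s)=t_e=0$.

Assume $\Theta\le\kappa_u$. Suppose that $\Phi_u$ has a minimum smaller than $\Theta$ on a segment joining two points of $\mathcal O\cap\mathcal R_u(\Theta)$. At a minimizer, all relevant $\rho_e$ lie in $(0,\pi)$, and (3.3) gives $\sum|u_e|t_e=0$ and $Q_u\le0$. Since $\sum|u_e|\rho_e<\kappa_u$, slightly increasing $\rho$ cannot make $Q_u$ negative. Hence $V_e(s)=t_e=0$ throughout the support. This means that $r_e$ and $z_e$ are both multiplied by $1+\lambda M_e(s)$ along the segment. So $\Phi_u$ is constant there, a contradiction. Thus $\mathcal O\cap\mathcal R_u(\Theta)$ is convex.

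Its closure is $\mathcal R_u(\Theta)$. Indeed, the latter set is closed because each $\rho_e$ is upper semicontinuous. Moreover, replacing $(y,z)$ by $(y+\varepsilon\mathbf 1,z+\eta\mathbf 1)\in\mathcal O$ does not decrease any $\rho_e$ when $\varepsilon>0$ is small enough relative to $\eta>0$.

Now assume $\Theta>\kappa_u$. There exist $\rho,s,t$ with $\sum|u_e|\rho_e<\Theta$, $\sum|u_e|t_e=0$ and $Q_u<0$.

If $\|u\|_1\ge2$, scale $\rho$ up until $\sum|u_e|\rho_e=\Theta$. Its entries stay below $\pi$, and $Q_u$ stays negative. By (3.3), there is a short segment in $\mathcal O$ with $\Phi_u=\Theta$ at the midpoint and $\Phi_u>\Theta$ at both ends. Lowering $z$ slightly removes the midpoint from $\mathcal R_u(\Theta)$ and keeps the ends.

If $\|u\|_1=1$, then $t_e=0$, $V_e(s)>0$ and $\Theta>\pi/2$. The defining inequality becomes $z_e\ge|\cos\Theta|\,r_e(y)$, with $r_e$ concave and not affine. The set is again nonconvex. ■

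For $(y,z)\in\mathcal U$, choose $\delta\in[-\pi,\pi]^E$ as in (3.1). Then $\rho_e\ge|\delta_e|$, and so

$$\Phi_u(y,z)\ge|u^T\delta|\ge\Theta_u.\tag{3.4}$$

Together with Lemma 2, this proves that (2.2) defines a convex relaxation.

Each frustration is attained by some phase vector, but different circuits may require different ones. The next lemma shows that convexity rules this out.

**Lemma 3.** *If $\mathcal U$ is convex, a single $\theta\in\Gamma$ satisfies $|u^T\theta|=\Theta_u$ for all circuits $u$.*

*Proof:* For $w\in\mathbb R^E$ with $w>0$, define

$$G(w)=\min_{\delta\in\Gamma}\sum_ew_e\delta_e^2.$$

All minimizers lie in $[-\pi,\pi]^E$.

*Step 1: all minimizers have the same squared entries.* Let $\delta,\delta'$ be minimizers. Convexity of $\mathcal U$ at $y=\mathbf 1$ provides $\delta''\in\Gamma\cap[-\pi,\pi]^E$ with

$$\cos\delta''_e\ge\tfrac12(\cos\delta_e+\cos\delta'_e),\qquad\forall e.$$

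The function $\arccos^2$ is decreasing and strictly convex on $[-1,1]$, since its derivative at $\cos\rho$ is $-2\rho/\sin\rho$. Thus $\delta''$ would have a smaller cost unless $|\delta_e|=|\delta'_e|$ for all $e$.

*Step 2: one coset is optimal for all $w$.* Because $A$ is integral, only finitely many cosets $\theta^k+\operatorname{range}A\subseteq\Gamma$ meet $[-\pi,\pi]^E$. Let $G_k(w)$ be the minimum cost over the $k$th coset, so that $G=\min_kG_k$. Let the columns of $A_0$ form a basis of $\operatorname{range}A$, and put $W=\operatorname{diag}(w)$. The Schur complement formula gives $G_k=N_k/Z$, where

$$Z=\det(A_0^TWA_0)>0,\qquad N_k=\det\big([A_0\ \ \theta^k]^TW[A_0\ \ \theta^k]\big),$$

and an empty determinant is 1. By the Cauchy–Binet formula, $N_k$ is affine in each $w_e$ separately.

The derivative $\partial G_k/\partial w_e$ is the squared $e$th entry of the minimizer in the $k$th coset. By Step 1, all $N_k$ attaining $N:=\min_kN_k$ at a given $w$ have the same partial derivatives there. As a function of $w_e$ alone, $N$ is therefore a minimum of finitely many affine functions without a breakpoint, and hence is affine.

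A separately affine function on the positive orthant is a polynomial, by interpolation. Since $\prod_k(N-N_k)$ vanishes on the orthant, $N=N_k$ identically for some $k$. Put $\theta=\theta^k$.

*Step 3: this coset attains every frustration.* Given a circuit $u$, let $w_e=1$ on its support and $w_e=\varepsilon$ elsewhere. The Cauchy–Schwarz inequality gives

$$G(w)=G_k(w)\ge(u^T\theta)^2/\|u\|_2^2.$$

Choose $\theta'\in\Gamma$ with $|u^T\theta'|=\Theta_u$. Up to scaling, $u$ is the only dependency among the rows in its support. Hence some element of $\theta'+\operatorname{range}A$ agrees with $(u^T\theta')u/\|u\|_2^2$ on that support. It follows that $G(w)\le\Theta_u^2/\|u\|_2^2+O(\varepsilon)$. Letting $\varepsilon\to0$ yields $|u^T\theta|\le\Theta_u$. ■

**Theorem 1.** *For every pattern, the following statements are equivalent:*

*i) The circuit relaxation is exact.*

*ii) Some convex relaxation is exact.*

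*iii) The set $\mathcal U$ is convex.*

*iv) Condition (2.3) holds.*

*Given $\theta$ as in (2.3), solving the linear system (3.2) converts every feasible point of the circuit relaxation into a feasible point of (2.1) with no larger objective value.*

*Proof:* Clearly (i) implies (ii). If $\mathcal S$ is exact, then $\mathcal U=\mathcal S+(\{0\}\times\mathbb R_+^E)$, which gives (iii).

Assume (iii), and fix a circuit $u$. Let $P$ be the projection deleting the entries of $z$ outside the support of $u$. Then

$$\mathcal R_u(\Theta_u)=\mathcal B\cap P^{-1}(P\,\mathcal U).$$

The inclusion $\supseteq$ is (3.4). For $\subseteq$, apply Lemma 1 to the rows in the support of $u$ and a phase vector attaining $\Theta_u$. Hence $\mathcal R_u(\Theta_u)$ is convex, and Lemma 2 gives $\Theta_u\le\kappa_u$. Lemma 3 now proves (iv).

Assume (iv), and let $(y,z)\in\mathcal B$ satisfy (2.2). By Lemma 1, there is $\delta=\theta+A\varphi\in\Gamma$ with $|\delta_e|\le\rho_e(y,z)$ for all $e$. Take a point realizing $\delta$ and multiply each $x_i$ by $y_i^{1/D}$. The resulting point has the given $y$, and

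$$\operatorname{Re}p_e=-r_e(y)\cos\delta_e\le-r_e(y)\cos\rho_e(y,z)\le z_e.$$

This proves (i) and the final assertion. ■

## 4. Real-Valued Optimization Problems

Assume that all variables and coefficients are real and $l=0$. Terms that are constants or multiples of some $y_i$ can be absorbed into the functions $f_j$, and are excluded in this section.

**Theorem 2.** *Such a pattern has an exact convex relaxation if and only if some $\sigma\in\{-1,1\}^n$ satisfies $p_e(\sigma)<0$ for all $e$. In that case, $\mathcal B$ is exact.*

*Proof:* If $\sigma$ exists, then $0\in\Gamma$. Thus (2.3) holds and the inequalities (2.2) are vacuous.

Conversely, let $\theta$ satisfy (2.3). Its entries are multiples of $\pi$. Since $A$ has no columns, every unit vector $u$ is a circuit. If the corresponding term $e$ has an odd exponent, then $\Theta_u=0$. Otherwise, the exclusion above implies $V_e\not\equiv0$, and $Q_u=V_e\cot\rho_e$ gives $\kappa_u=\pi/2$. In both cases, $\theta_e=0$. The point realizing $\theta$ is the desired $\sigma$. ■

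The sufficiency in Theorem 2 is essentially known [1, 8, 9]. For terms $c\,x_ix_j$, the existence of $\sigma$ is equivalent to the hypotheses of [1, Theorem 2]. Those hypotheses are therefore necessary as well.

## 5. Complex-Valued and Mixed Optimization Problems

Once complex variables are present, a positive amount of frustration can be tolerated. This section determines how much.

### 5.1. Terms of Arbitrary Degree

**Theorem 3.** *Assume $l=0$.*

*i) Every circuit satisfies $\kappa_u\ge\arccos(1-2/D)$.*

*ii) If $D\ge4$ is even and all variables are complex, every circuit satisfies $\kappa_u\ge\arccos(1-4/D)$.*

*For every such $D$, each bound is attained by a pattern with two terms.*

*Proof:* See the appendix. ■

These bounds depend neither on the number of variables nor on the size of the circuit.

**Corollary 1.** *In either case of Theorem 3, the circuit relaxation is exact if some phase vector $\theta$ has $|u^T\theta|$ at most the stated bound for all circuits $u$. For $D\ge3$, this is false with any larger bound.*

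*Proof:* Both bounds are at most $\pi/2$, and the values $u^T\theta$ over $\Gamma$ are congruent modulo $\pi$. Hence $|u^T\theta|=\Theta_u$, and (2.3) holds.

In the two-term patterns of the appendix, the coefficients can produce any $\Theta_u\in[0,\pi/2]$ in case (i) and any $\Theta_u\in[0,\pi]$ in case (ii). For $D\ge3$, a value slightly above $\kappa_u$ is therefore available, and it violates (2.3). ■

### 5.2. Quadratic Terms with Real and Complex Variables

**Lemma 4.** *For $a,b\in\mathbb C$, let $H_\rho(a,b)=|a-b|^2\cot\rho+2\operatorname{Im}(\bar ab)$. If $\rho_1,\dots,\rho_N>0$ have sum less than $\pi$ and $\zeta_0,\dots,\zeta_N\in\mathbb C$ satisfy $\zeta_N=\zeta_0$, then*

$$\sum_{j=1}^N H_{\rho_j}(\zeta_{j-1},\zeta_j)\ge0.$$

*Proof:* For $\rho,\sigma>0$ with $\rho+\sigma<\pi$, expansion gives

$$H_\rho(a,b)+H_\sigma(b,c)-H_{\rho+\sigma}(a,c)=\frac{\big|(b-a)\sin\sigma-e^{\mathrm i(\rho+\sigma)}(c-b)\sin\rho\big|^2}{\sin\rho\,\sin\sigma\,\sin(\rho+\sigma)}\ge0.$$

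Repeated use bounds the sum below by $H_{\rho_1+\dots+\rho_N}(\zeta_0,\zeta_0)=0$. ■

Let $D=2$ and $l=0$. Every term is then an edge or a loop on the nodes $0,\dots,n$. This includes the terms $c\,x_i\bar x_j$, $c\,x_ix_j$ and $c\,x_i$. Call node $0$ and the nodes of real variables *real*. Call a circuit *open* if its terms meet at least two real nodes, and *closed* otherwise.

Let $\xi$ collect the number 1 and the real coordinates of $x$. The *SDP relaxation* replaces $\xi\xi^T$ by a matrix $X\succeq0$ with $X_{00}=1$.

**Theorem 4.** *Assume $D=2$ and $l=0$. Then $\kappa_u=\pi/2$ for open circuits and $\kappa_u=\pi$ for closed circuits. The SDP relaxation is exact if and only if some phase vector $\theta$ satisfies*

$$|u^T\theta|\le\frac\pi2\ \text{ for all open circuits},\qquad|u^T\theta|\le\pi\ \text{ for all closed circuits}.\tag{5.1}$$

*Proof:* Form the multigraph with $|u_e|$ copies of each edge $e$. The terms of a circuit cannot be split into two nonempty groups sharing no complex variable, since the restriction of $u$ to either group would lie in $\ker A^T$. Hence the multigraph is connected. Reducing $A^Tu=0$ modulo 2 shows that every complex node has even degree.

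If $u$ is closed, then at most one node is real, so all degrees are even. Let $v_0,\dots,v_N=v_0$ be an Euler tour whose $j$th edge carries the values $\rho_j,t_j$. Put

$$\zeta_j=s_{v_j}/2+\mathrm i(t_1+\dots+t_j).$$

When $\sum|u_e|t_e=0$, one has $\zeta_N=\zeta_0$ and $Q_u=\sum_jH_{\rho_j}(\zeta_{j-1},\zeta_j)$. Lemma 4 gives $\kappa_u=\pi$.

If $u$ is open, its edges contain a path between two real nodes with $k\ge0$ interior nodes, all complex. The $k+1$ rows of this path are supported on $k$ columns, so they are dependent. The path is therefore the whole support, and $u_e=\pm1$ on it. Let $s$ be the indicator of an endpoint other than node $0$, and let $t=0$. Then $Q_u=\frac14\cot\rho_e$, where $e$ is the edge at that endpoint. Taking $\rho_e$ slightly above $\pi/2$ and the other angles small shows that $\kappa_u\le\pi/2$. Theorem 3(i) gives equality.

For a closed circuit, the even degrees imply that all values $u^T\theta$ are congruent modulo $2\pi$. For an open circuit, they are congruent modulo $\pi$. Hence (5.1) forces $|u^T\theta|=\Theta_u$, and it is equivalent to (2.3).

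Finally, every $X\succeq0$ with $X_{00}=1$ is a convex combination of matrices $\xi\xi^T$, because any mean and covariance are realized by a finitely supported distribution. The SDP relaxation is thus the smallest convex relaxation, and Theorem 1 applies. ■

**Remark 1.** The Hermitian SDP of [1] also describes the convex hull, so the same criterion applies to it. There, the circuits are the cycles of the multigraph with one edge per nonzero weight, including pairs of parallel edges. The hypotheses of [1] translate as follows.

- A weight set is sign definite exactly when its phases can be chosen in an interval of length $\pi$.
- The cycle condition of [1, Theorem 9] gives $0\in\Gamma$.
- If the cycles of the underlying graph are edge-disjoint and each weight set lies on a ray, the cycle sums can be shifted independently into $[-\pi,\pi]$.

Every cycle of a graph in [1, Theorem 11] lies within one of its pieces. Consequently, Theorem 4 contains the SDP exactness statements of [1, Theorems 6 and 8–11].

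### 5.3. Unit-Modulus Variables

Assume $n=0$ and $l\ge1$, so that $p_e=c_e\omega^{b_e}$. Define

$$\Lambda=\{k\in\mathbb Z^l:\|k\|_\infty\le l\max_e\|b_e\|_\infty\}.$$

The *moment relaxation* is the semidefinite system

$$[\mu_{k-k'}]_{k,k'\in\Lambda}\succeq0,\qquad\mu_0=1,\qquad z_e=\operatorname{Re}(c_e\mu_{b_e}).$$

**Theorem 5.** *If $n=0$, every circuit has $\kappa_u=\pi$. The moment relaxation is exact if and only if some phase vector satisfies $|u^T\theta|\le\pi$ for all circuits.*

*Proof:* Here $M_e=V_e=0$. List each term $|u_e|$ times and apply Lemma 4 with $\zeta_j=\mathrm i(t_1+\dots+t_j)$. This gives $\kappa_u=\pi$, so the stated condition is (2.3). By Theorem 1, it remains to show that the moment relaxation lies in the circuit relaxation.

Choose unit vectors $v_k$ with $\langle v_k,v_{k'}\rangle=\mu_{k-k'}$, and write $c_e=-|c_e|e^{\mathrm i\theta_e}$. Then $z\in\mathcal B$ and $\cos\rho_e=\operatorname{Re}(e^{\mathrm i\theta_e}\mu_{b_e})$. Thus $\rho_e$ is the spherical distance between $v_k$ and $e^{\pm\mathrm i\theta_e}v_{k\pm b_e}$ whenever both indices lie in $\Lambda$.

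The Steinitz lemma [17] states that vectors of norm at most 1 in an $l$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $l$. Hence the steps $\operatorname{sign}(u_e)b_e$, each repeated $|u_e|$ times, can be arranged into a closed walk from $0$ inside $\Lambda$. Accumulating phases along this walk produces a spherical path of length $\Phi_u$ from $v_0$ to $e^{\mathrm iu^T\theta}v_0$. These points are at distance $\Theta_u$, so $\Phi_u\ge\Theta_u$. ■

## 6. Application in Computational Complexity

The circuit relaxation may have exponentially many inequalities, but (3.2) tests all of them at once. For the algorithmic statement, assume that the coefficients have rational real and imaginary parts. A phase vector is specified, up to the irrelevant summand in $\operatorname{range}A$, by the signs $\sigma$ and a vector in $\mathbb Z^E$.

**Theorem 6.**

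*i) Suppose that a phase vector satisfying (2.3) is given, that $|c_e|\le1$, and that (2.1) is feasible and includes the bounds $|x_i|\le1$. Let the $f_j$ be convex and $L$-Lipschitz on $\mathbb R^n\times\mathbb R^E$, and computable to any precision in polynomial time. Then a point that is $\varepsilon$-optimal and violates no constraint by more than $\varepsilon$ can be found in time polynomial in the input size, $D$, $\log L$ and $\log(1/\varepsilon)$.*

*ii) Fix a pattern violating (2.3). Consider problems with affine $f_j$, built from disjoint copies of this pattern and from variables occurring in no term. For some $\varepsilon>0$, it is NP-hard to distinguish feasible instances from those in which every point violates a constraint by more than $\varepsilon$.*

*Proof of Part (i):* The set $\mathcal K=\mathcal U\cap([0,1]^n\times[-1,3]^E)$ is convex and contains the ball of radius $1/2$ about $(\frac12\mathbf 1,2\cdot\mathbf 1)$.

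Consider a rational point $(y,z)$ of the box and a tolerance $\eta$. Replace $z_e$ by $z_e+\eta$, and replace $r_e(y)$ by a positive rational upper approximation within $\eta$. Reject the point if the modified inequality $z_e\ge-r_e$ fails. Otherwise, compute $\rho_e$ from the modified data, which can only increase it. Solve (3.2) with $\theta$ and $\rho$ rounded to within $\eta$ and the bounds enlarged by $2\eta$.

If $(y,z)\in\mathcal U$, this linear program is feasible by the proof of Theorem 1. If it is feasible, its solution gives a point, in polar form, with the same $y$ and with $\operatorname{Re}p_e\le z_e+O(\eta)$. This procedure is a polynomial-time weak membership oracle for $\mathcal K$.

By [18, Theorem 4.3.13], a convex function can be weakly minimized in oracle-polynomial time over a convex body given by a weak membership oracle and by known inner and outer balls. For a Lipschitz function, a small contraction toward the center of the inner ball turns the weak solution into a nearly optimal point of the body. Apply this to $\max\{f_0-v,f_1,\dots,f_m\}$ and bisect on $v$. A final call to the linear program recovers $(x,\omega)$.

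*Proof of Part (ii):* By Theorem 1, the closed set $\mathcal U$ is nonconvex. It therefore contains two points whose open connecting segment misses it. By (3.1), $\mathcal U$ is the closure of its interior. After a small perturbation, one obtains rational points $q^0,q^1\in\mathcal U$ and $\varepsilon\in(0,1/4)$ such that

$$(y^\lambda,z^\lambda):=(1-\lambda)q^0+\lambda q^1$$

has sup-norm distance greater than $\varepsilon$ from $\mathcal U$ for all $\lambda\in[1/4,3/4]$.

Given a 3-SAT formula, assign to each Boolean variable a copy of the pattern and one extra variable whose $y$-coordinate is called $\lambda$. Impose $\lambda\le1$, $y=y^\lambda$ and $z\le z^\lambda$ on that copy. Give the two literals the values $\lambda$ and $1-\lambda$, and require the values in each clause to sum to at least 1.

A satisfying assignment gives a feasible point with every $\lambda\in\{0,1\}$. Conversely, if all constraints hold within $\varepsilon$, then every $\lambda$ avoids $[1/4,3/4]$. Each clause contains a literal of value above $1/4$, and hence above $3/4$. Rounding gives a satisfying assignment. ■

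Theorem 3 of [1] exhibits one NP-hard family with sign-indefinite weights. Part (ii) produces such a family from every pattern that has no exact convex relaxation.

## 7. Examples

**Example 1:** Let $D=4$, with complex variables and the terms

$$c_1x_1x_2\bar x_3\bar x_4,\qquad c_2\bar x_1^2x_3^2,\qquad c_3\bar x_2^2x_4^2.$$

Up to sign, the only circuit is $(2,1,1)$, and its frustration is $|\operatorname{Arg}(c_1^2c_2c_3)|$. By Corollary 1, the circuit relaxation is exact whenever $\operatorname{Re}(c_1^2c_2c_3)\ge0$. In comparison, all three terms can be made negative simultaneously only when $c_1^2c_2c_3$ is a positive real number.

**Example 2:** For the quartic terms $c_1x_1\bar x_2|x_3|^2$ and $c_2x_1\bar x_2|x_4|^2$, the appendix gives $\kappa_u=\pi/2$. An exact convex relaxation exists if and only if $\operatorname{Re}(c_1\bar c_2)\ge0$. Since any two complex weights form a sign definite set, sign definiteness is no longer sufficient in degree 4.

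**Example 3:** Let $x_1$ be complex and $x_2,\dots,x_n$ real, with terms $c_jx_1x_j$ for $j\ge2$. The graph is a star, and the circuits are the open paths between two leaves. By Theorem 4, the SDP relaxation is exact if and only if the $c_j$ lie in a sector of angle $\pi/2$ after suitable sign changes. This fails for the weights $1,e^{\mathrm i\pi/3},e^{2\mathrm i\pi/3}$, although the graph is acyclic and every weight set is a singleton.

**Example 4:** For one unit-modulus variable, consider the terms $-\omega$, $-e^{\mathrm i\theta_2}\omega^2$ and $-e^{\mathrm i\theta_3}\omega^3$, with $\theta_2,\theta_3\in(-\pi,\pi)$. Up to sign, the circuits are $(2,-1,0)$, $(3,0,-1)$ and $(0,3,-2)$. The first two force the phase vector in Theorem 5 to be $(0,\theta_2,\theta_3)$ modulo $\operatorname{range}A$. Hence the moment relaxation is exact if and only if $|3\theta_2-2\theta_3|\le\pi$.

## 8. Conclusions

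This paper characterizes the patterns of real and complex monomials that admit a convex relaxation exact for all objective and constraint functions nondecreasing in the terms. One phase vector must attain the frustration of every circuit, and no frustration may exceed its critical angle. Sharp bounds on these angles are obtained in every degree when there are no unit-modulus variables. Exact values are obtained for quadratic problems and for purely unit-modulus problems, and in both cases the criterion decides the exactness of a semidefinite relaxation.

Two questions remain open. One is whether the circuit relaxation always has a semidefinite representation. The other is the complexity of testing (2.3), which may involve exponentially many circuits.

## 9. Appendix

The proof of Theorem 3 rests on the following inequality.

**Lemma 5.** *Let $g\ge2$, and define*

$$F_\rho(a,b)=(\tan\rho+\cot\rho)(a-b)^2-g\,(a^2+b^2)\tan\rho.$$

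*If $\rho_1,\dots,\rho_N>0$ have sum less than $\arccos(1-2/g)$, and $T_0,\dots,T_N\in\mathbb R$ satisfy $T_0=T_N=0$, then*

$$\sum_{j=1}^NF_{\rho_j}(T_{j-1},T_j)\ge0.$$

*Proof:* Put $q=g-1$ and $k(\rho)=\cot\rho-q\tan\rho$, so that $F_\rho(0,b)=k(\rho)b^2$.

Let $\rho,\sigma>0$ have sum less than $\arccos(1-2/g)$, which is at most $\pi/2$. Then $\sin\rho\sin\sigma\le\frac12(1-\cos(\rho+\sigma))<1/g$, and therefore

$$\cos\rho\cos\sigma-q\sin\rho\sin\sigma=\cos(\rho+\sigma)-(g-2)\sin\rho\sin\sigma>0.$$

Consequently,

$$q\tan\rho\tan\sigma<1,\qquad k(\rho)+k(\sigma)=(\cot\rho+\cot\sigma)(1-q\tan\rho\tan\sigma)>0.\tag{9.1}$$

The case $N=1$ is trivial, and (9.1) settles $N=2$. For $N\ge3$, reverse the order if necessary so that $\rho_1\le\rho_N$. Consider the quadratic form

$$F_{\rho_1}(0,a)+F_{\rho_2}(a,b)-F_{\rho_1+\rho_2}(0,b).$$

With $\tau_j=\tan\rho_j$, its off-diagonal entry is $-(\tau_2+1/\tau_2)$. Its diagonal entries are

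$$k(\rho_1)+k(\rho_2)=\frac{(\tau_1+\tau_2)(1-q\tau_1\tau_2)}{\tau_1\tau_2}>0$$

and

$$k(\rho_2)-k(\rho_1+\rho_2)=\frac{\tau_1(1+\tau_2^2)\,[1-\tau_1\tau_2+q\tau_2(\tau_1+\tau_2)]}{\tau_2(\tau_1+\tau_2)(1-\tau_1\tau_2)}.$$

Its determinant simplifies to

$$(q-1)(1+\tau_2^2)\big[1-q\tan\rho_1\tan(\rho_1+\rho_2)\big].$$

This is nonnegative by (9.1), because $\rho_1+(\rho_1+\rho_2)\le\rho_1+\rho_2+\rho_N$. The form is thus positive semidefinite. Merging the first two summands does not increase the total, and induction on $N$ completes the proof. ■

*Proof of the lower bounds in Theorem 3:* Put $\nu=1$ in case (i), $\nu=2$ in case (ii), and $g=D/\nu\ge2$. Let $\rho>0$, $s$ and $t$ satisfy

$$\sum_e|u_e|\rho_e<\arccos(1-2/g),\qquad\sum_e|u_e|t_e=0.$$

The goal is to show that $Q_u\ge0$.

*Step 1: an incidence graph.* Create $|u_e|$ *term nodes* for each $e$, each inheriting the data of $e$. There are $N=\|u\|_1$ term nodes in total. Join each copy of $e$ to the *variable node* $i\in\{0,\dots,n\}$ by $D\gamma_{ei}$ parallel edges, and discard isolated nodes. This bipartite multigraph is connected, since otherwise a proper nonzero restriction of $u$ would lie in $\ker A^T$.

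In case (ii), every term node has the even degree $D$. A variable node $i\ge1$ has degree

$$\sum_e|u_e|(\alpha_{ei}+\beta_{ei})\equiv\sum_eu_e(\alpha_{ei}-\beta_{ei})=0\pmod 2.$$

Node $0$ then has even degree too, so the graph has no bridge. In both cases, Menger's theorem provides $\nu$ edge-disjoint paths between any two distinct nodes.

*Step 2: rewriting the form.* For a term node $j$, let $\tau_j=\tan\rho_j$ and $h_j=M_j(s)-\tau_jt_j$. The average of $(s_i-h_j)^2$ over the $D$ edges at $j$ is $V_j(s)+\tau_j^2t_j^2$. Therefore,

$$Q_u=\mathcal E+\sum_j\Big(\tau_j+\frac1{\tau_j}\Big)t_j^2+2\sum_jh_jt_j,\qquad\mathcal E=\sum_{\text{edges }ji}\frac{(s_i-h_j)^2}{D\tau_j}.\tag{9.2}$$

If all $h_j$ are equal, then $\sum_j h_jt_j=0$ and the claim follows.

Otherwise, take $\nu$ edge-disjoint simple paths from a term node maximizing $h$ to one minimizing it. One of them, say $P$, contributes at most $\mathcal E/\nu$ to $\mathcal E$. If $j,i,j'$ are consecutive on $P$ and $i$ is a variable node, then

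$$\frac{(s_i-h_j)^2}{\tau_j}+\frac{(s_i-h_{j'})^2}{\tau_{j'}}\ge\frac{(h_j-h_{j'})^2}{\tau_j+\tau_{j'}}.\tag{9.3}$$

*Step 3: reduction to a chain.* Number the term nodes $1,\dots,N$ in the following order:

1. the nodes outside $P$ with $t_j<0$, for which set $\hat h_j=\max h$;
2. the nodes of $P$ in path order, for which set $\hat h_j=h_j$;
3. the remaining nodes, for which set $\hat h_j=\min h$.

Then $h_jt_j\ge\hat h_jt_j$ for all $j$. Put $T_j=t_1+\dots+t_j$ and $\Delta_j=\hat h_j-\hat h_{j+1}$. Note that $T_0=T_N=0$, and that $\Delta_j=0$ unless both $j$ and $j+1$ lie on $P$. Inequality (9.3) and summation by parts give

$$\mathcal E+2\sum_jh_jt_j\ \ge\ \sum_{j=1}^{N-1}\left[\frac{\Delta_j^2}{g(\tau_j+\tau_{j+1})}+2\Delta_jT_j\right]\ \ge\ -g\sum_{j=1}^{N-1}(\tau_j+\tau_{j+1})T_j^2.$$

Substituting into (9.2) and applying Lemma 5 yields

$$Q_u\ge\sum_{j=1}^NF_{\rho_j}(T_{j-1},T_j)\ge0.$$

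*Proof of attainment:* In case (i), take the terms $c_1x_1x_3^{D-1}$ and $c_2x_1x_4^{D-1}$, with $x_1$ complex and $x_3,x_4$ real. In case (ii), take $c_1x_1\bar x_2|x_3|^{D-2}$ and $c_2x_1\bar x_2|x_4|^{D-2}$. In both cases, the only circuit up to sign is $u=(1,-1)$.

Let $s_3=1$, $s_4=-1$ and all other $s_i=0$. Then

$$M_1=-M_2=\frac{g-1}{g},\qquad V_1=V_2=\frac{g-1}{g^2}.$$

Choose $\rho_1=\rho_2=\rho<\pi/2$ and $t_e=-M_e\tan\rho$, so that $t_1+t_2=0$. It follows that

$$Q_u=\frac{2(g-1)}{g^2}\big[\cot\rho-(g-1)\tan\rho\big].$$

This is negative whenever $2\rho>\arccos(1-2/g)$. Hence $\kappa_u=\arccos(1-2/g)$. ■
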